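# LOWER BOUNDS FOR EXACT QUADRATIC AUXILIARY FUNCTIONS THAT DEPEND RATIONALLY ON THE DATA OF A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

$\boxed{\mathbf{1.}}$ Evtushenko and Golikov [1] obtain the exact dual solution of a linear programming (LP) problem with $m$ equations and $n$ variables by minimizing one convex quadratic function on the nonnegative orthant. Their function has a singular Hessian, and the interval for its penalty coefficient is expressed through the unknown solution. We find the cost of removing these two defects when the coefficients must be rational functions of the data and the answer must be a polynomial in the minimizer.

A strictly convex function needs coefficients of total degree at least $\frac m2\binom nm$, and this is sharp up to a factor $6n$. For the function of [1] with a fixed Lagrange multiplier, the least numerator degree of a valid formula for the penalty coefficient is exactly $2m\binom{n+1}m$. We also show that a convex function of this kind needs at least $n-1$ variables. If the $\tau$-conjecture of Shub and Smale holds, the two degree bounds have counterparts for the length of arithmetic programs without branching.

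Fix $1\le m<n$. The LP problem and its dual are

$$f_*=\min_{x\in X}c^\top x,\qquad X=\{x\in\mathbb R^n_+:Ax=b\},\tag{1}$$

$$\max_{u\in U}b^\top u,\qquad U=\{u\in\mathbb R^m:A^\top u\le c\}.\tag{2}$$

The entries of $\theta=(A,b,c)$ are treated as independent variables, and $a_j$ is the $j$th column of $A$. A *basis* is any $m$-element set $B\subset\{1,\dots,n\}$. It determines the minor $\Delta_B=\det A_B$ and the rational functions

$$x^B_B=A_B^{-1}b,\qquad x^B_j=0\ \ (j\notin B),\qquad u^B=A_B^{-\top}c_B,$$

$$v^B=c-A^\top u^B,\qquad w^B=x^B+v^B,\qquad f^B=c^\top x^B.$$

We call $\theta$ *regular with optimal basis* $B$ if $\Delta_B\ne0$ and $w^B>0_n$. For each $B$ these data form a nonempty open set, on which $x_*=x^B$ and $u_*=u^B$ are the only solutions of (1) and (2).

For regular data the result of [1] is as follows. Put

$$H(x)=c^\top x+\tilde u^\top(b-Ax)+\frac{\|b-Ax\|^2}{2\varepsilon},\qquad \eta=A_B^{-1}(u_*-\tilde u),\qquad \varepsilon_*=\min_{i\in B,\ \eta_i>0}\frac{x^B_i}{\eta_i},\tag{3}$$

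where an empty minimum is $+\infty$. If $0<\varepsilon\le\varepsilon_*$, then $H$ has a unique minimizer $x(\varepsilon)$ on $\mathbb R^n_+$, and

$$u_*=\tilde u+\frac{b-Ax(\varepsilon)}{\varepsilon}.\tag{4}$$

We compare this construction with all others of the same type. A *scheme* consists of a problem

$$\min_{z\in\mathbb R^N_+}F(z),\qquad F(z)=\tfrac12z^\top Qz+q^\top z,\qquad Q=Q^\top,\tag{5}$$

and a polynomial map $\Phi(z)$ of any degree. The entries of $Q$ and $q$ and the coefficients of $\Phi$ are real rational functions of $(\theta,\varepsilon)$, written in lowest terms. Let $D$ be the product of their denominators. The scheme is *convex and exact* if two conditions hold.

**(a)** For every regular $\theta$ with $D(\theta,\cdot)\not\equiv0$, the matrix $Q$ is positive semidefinite for all small $\varepsilon>0$.

**(b)** For almost every regular $\theta$ and all small $\varepsilon>0$, problem (5) is solvable and each of its solutions satisfies $\Phi(z)=u_*$.

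How small $\varepsilon$ must be may depend on $\theta$ in any way. In (b) we also allow $x_*$, or merely the number $f_*$, in place of $u_*$. Accordingly, let $\varphi$ denote $b^\top\Phi$, $c^\top\Phi$ or $\Phi$. The lower bounds use only the equality $\varphi(z)=f_*$.

The *degree* of a rational function is the larger of the degrees in $\theta$ of its numerator and denominator; constants have degree zero. The *size* $s$ of a scheme is the sum of the degrees of all entries of $Q$ and $q$ and all coefficients of $\Phi$. An arithmetic expression with $k$ occurrences of the data has degree at most $k$, so $s$ bounds the total length of the formulas from below.

The *nullity* of a scheme is $r=N-\operatorname{rank}Q$, with the rank taken over the field of rational functions. If $F$ is strictly convex for even one pair $(\theta,\varepsilon)$, then $r=0$. For a constant $\tilde u$, formulas (3) and (4) give a convex exact scheme with $N=n$, $r=n-m$ and $s\le4n^2$.

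Two elementary facts will be used repeatedly.

**(I)** Suppose that, for almost every $\theta$ in a nonempty open set, a polynomial in $(\theta,\varepsilon)$ vanishes at all small $\varepsilon>0$. Then it is the zero polynomial.

**(II)** The $m\times m$ minors of $[A\ b]$ are irreducible and pairwise nonproportional. Let $\Delta$ be one of them, and let its matrix have rank $m-1$ at $\theta_0$. Then $\Delta$ divides every polynomial that vanishes at all real zeros of $\Delta$ near $\theta_0$.

To check the last assertion, take an entry whose cofactor is nonzero at $\theta_0$ and divide by $\Delta$ as a linear polynomial in that entry. The remainder vanishes on an open set of the other variables, so it is zero.

For $S\subset\{1,\dots,N\}$ with $\det Q_{SS}\not\equiv0$, define the rational vector $z^S$ by $z^S_S=-Q_{SS}^{-1}q_S$ and $z^S_j=0$ for $j\notin S$. An empty determinant equals 1.

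**Lemma 1.** *If $D\ne0$ and problem* (5) *is solvable at $(\theta,\varepsilon)$, then it has a solution $z^S$ with support $S$ and $\det Q_{SS}(\theta,\varepsilon)\ne0$. If condition* (b) *holds, then for every basis $B$ there is a set $S$ such that*

$$\varphi(z^S)\equiv f^B.\tag{6}$$

**Proof.** Take a solution $z$ with minimal support $S$. Then $(Qz+q)_S=0$. If a nonzero vector $h$ supported in $S$ satisfied $Q_{SS}h_S=0$, the function $F$ would be constant on the line $z+\mathbb Rh$. Moving along this line until a component first vanishes would reduce the support. Hence $Q_{SS}$ is nonsingular and $z=z^S$.

Now multiply $D$ by the numerators of all the functions $\varphi(z^S)-f^B$. By (b) and the first assertion, fact (I) applies to this product on the set of data with optimal basis $B$. One of the numerators is therefore identically zero. $\square$

Identity (6) remains true where $B$ is not optimal. In particular, its left side has a pole along $\Delta_B=0$. Convexity transfers this pole to a principal minor of $Q$ of the largest possible order.

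**Lemma 2.** *Let a scheme be convex and exact. For every basis $B$ there is a set $T$ of $N-r$ indices such that the polynomial $P_T=D^2\det Q_{TT}$ is nonzero and divisible by $\Delta_B$.*

**Proof.** Take $S$ from (6). The columns of $Q$ indexed by $S$ are independent over the field of rational functions. Extend them to a maximal independent set $T$. By symmetry, the rows indexed by $T$ span all rows of $Q$, so $\det Q_{TT}\not\equiv0$. Note that $D\det Q_{TT}$ is a polynomial.

Choose $i\in B$ and $l\notin B$, and put $B'=(B\setminus\{i\})\cup\{l\}$. Define $\theta_0$ by

$$A_{B'}=I,\qquad c_{B'}=0_m,\qquad b=(1,\dots,1)^\top,\qquad a_j=0_m,\ \ c_j=1\quad(j\notin B').\tag{7}$$

All data near $\theta_0$ are regular, and $A_B$ has rank $m-1$ at $\theta_0$.

Let $g=c_B^\top\operatorname{adj}(A_B)\,b$, so that (6) reads $\Delta_B\,\varphi(z^S)\equiv g$. Take $\theta$ near $\theta_0$ with $\Delta_B=0$, $g\ne0$ and $D(\theta,\cdot)\not\equiv0$. For small $\varepsilon>0$ we have $D\ne0$, and $Q$ is positive semidefinite by (a). The matrix $Q_{SS}$ is singular at this point, for otherwise $\varphi(z^S)$ would be continuous there and $g$ would vanish. A positive semidefinite matrix with a singular principal submatrix is singular. Thus $\det Q_{TT}=0$, and $P_T(\theta,\cdot)\equiv0$.

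It follows that $gP_T$ vanishes identically in $\varepsilon$ at every zero of $\Delta_B$ near $\theta_0$, including those where $g=0$ or $D(\theta,\cdot)\equiv0$. By (II), applied to the coefficients of the powers of $\varepsilon$, the minor $\Delta_B$ divides $gP_T$. It does not divide $g$, which has degree $m-1$ in $A$. Hence it divides $P_T$. $\square$

**Theorem 1.** *For all $1\le m<n$:*

1) *every convex exact scheme satisfies*

$$2s\binom Nr\ \ge\ m\binom nm;\tag{8}$$

2) *the least size of a convex exact scheme with a strictly convex function lies between $\frac m2\binom nm$ and $3nm\binom nm$.*

**Proof.** We have $\deg D\le s$. Each term in the expansion of $D\det Q_{TT}$ contains, for every coefficient of the scheme, either its numerator or its denominator. Hence $\deg P_T\le2s$. The minors $\Delta_B$ are distinct irreducible polynomials of degree $m$, so at most $2s/m$ of them divide a given nonzero $P_T$. There are at most $\binom Nr$ sets $T$, and Lemma 2 gives (8). The case $r=0$ is the lower bound in **2)**.

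For the upper bound, introduce nonnegative variables $z_B,y_{B1},\dots,y_{Bn}$ for every basis $B$. Up to a term independent of these variables, put

$$F=\frac12\sum_B\Bigg[\Big(z_B+\sum_{j=1}^ny_{Bj}-1\Big)^2+\sum_{j=1}^n\Big(y_{Bj}+\frac{w^B_j}{\varepsilon}\Big)^2\Bigg],\qquad\Phi=\sum_Bz_Bu^B.$$

The Hessian is constant and positive definite, and the blocks are minimized separately. Let $\theta$ be regular with all $\Delta_B\ne0$. For the optimal basis, the point $z_B=1$, $y_B=0_n$ satisfies the Kuhn–Tucker conditions of its block.

Every other basis has a component $w^B_j<0$. If $z_B>0$ at the minimum of its block, then $z_B+\sum_ky_{Bk}=1$. The Kuhn–Tucker condition for $y_{Bj}$ then gives $y_{Bj}\ge-w^B_j/\varepsilon$, which exceeds 1 for small $\varepsilon$. This is impossible, so $z_B=0$. Therefore $\Phi=u_*$.

Each basis contributes $n$ coefficients of degree at most $m+1$ and $m$ coefficients of degree $m$. Hence $s\le3nm\binom nm$. $\square$

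**Remark 1.** *For the scheme of* [1] *the two sides of* (8) *differ by a factor of at most $8n^2/m$. Thus* (8) *is sharp up to polynomial factors both for that scheme and for $r=0$. Let $n=2m\to\infty$ and $s=2^{o(n)}$. Then* (8) *gives $r\ge(n-o(n))/\log_2N$. If $N=O(n)$, the nullity is at least a constant multiple of $n$. If $N=n+o(n)$, then $r=n/2+o(n)$, as for $H$.*

$\boxed{\mathbf{2.}}$ The next two results concern the variables of the auxiliary problem and place no restriction on size. The first shows that at most one of the $n$ variables of $H$ can be saved. Its proof adapts the sign-counting argument for Rabin's theorem [3].

**Theorem 2.** *Every convex exact scheme has $N\ge n-1$.*

**Proof.** Let $B=\{1,\dots,m\}$. Where $\Delta_B\ne0$, use $(A,c_B,t)$ with $t=w^B$ as coordinates for $\theta$. This change of variables is smooth and rational in both directions.

List all functions that are not identically zero among the following:

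- $D$ and the minors $\det Q_{SS}$;
- the components of $z^S$ and $Qz^S+q$, and $\varphi(z^S)-f^B$, for all $S$ with $\det Q_{SS}\not\equiv0$;
- $\Delta_{B'}$, the components of $w^{B'}$, and $f^{B'}-f^B$, for all bases $B'$.

Write each as a quotient of polynomials in $(A,c_B,t,\varepsilon)$. Fix $(A,c_B)$ so that none of these polynomials becomes identically zero and the exceptional set in (b) has measure zero in $t$. Almost every choice will do. We may therefore also require that columns $m+1,\dots,n-1$ of $G=A_B^{-1}A$ be positive and that column $n$ be negative.

Problem (1) now asks to minimize $\sum_{j>m}t_jx_j$ subject to $Gx=t_B$ and $x\ge0_n$. It is feasible for every $t$, since $x_n$ can be taken large. The first equation gives

$$\sum_{m<j<n}G_{1j}x_j\le|t_1|+|G_{1n}|x_n.$$

Hence there is a constant $C>0$ such that (1) is solvable whenever $t_n>C\max_{j<n}|t_j|$.

In each listed numerator and denominator, take the coefficient of the lowest power of $\varepsilon$. In that coefficient, take the lexicographically leading term in $t$, with $t_n$ most significant. Consider the vectors $t>0_n$ with $t_n>C\max_{j<n}t_j$ at which each leading term exceeds, in absolute value, the sum of the absolute values of the other terms of its coefficient. They form an open set. It is nonempty, since it contains $t_j=\lambda^{k^j}$ for large $k$ and then large $\lambda$.

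Choose $t$ in this set so that all the points $\sigma t=(\sigma_1t_1,\dots,\sigma_nt_n)$, $\sigma\in\{\pm1\}^n$, avoid the exceptional set. Take $\varepsilon$ small enough for all $2^n$ points. Every listed function $h$ is then finite and nonzero at these points, and

$$\operatorname{sign}h(\sigma t)=\chi_h(\sigma)\operatorname{sign}h(t),$$

where $\chi_h$ is a product of some of the $\sigma_j$.

At $t$ the optimal basis is $B$. Let $z^S$ be the solution given by Lemma 1. The function $\varphi(z^S)-f^B$ vanishes at $t$, so it is not listed and is identically zero. Each of the $N$ functions

$$z^S_i\quad(i\in S),\qquad(Qz^S+q)_j\quad(j\notin S)$$

is either identically zero or positive at $t$. Impose $\chi_h(\sigma)=1$ for the positive ones, and also $\sigma_n=1$. If $N\le n-2$, these are at most $n-1$ homogeneous linear equations over the field of two elements. They have a solution $\sigma\ne(1,\dots,1)$.

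At $\sigma t$ problem (1) is solvable, so some basis $B'$ has $w^{B'}\ge0_n$. The components of $w^{B'}$ are listed, so the data are regular. Also $B'\ne B$, because $w^B=\sigma t$ has a negative component. The vector $z^S$ still satisfies the Kuhn–Tucker conditions, and by (a) it solves (5). By (b) we get $f^B=f^{B'}$ at $\sigma t$. This is impossible, since $f^{B'}-f^B$ is listed. $\square$

The minimizer of $H$ is in general different from $x_*$, and [1] calls $H$ an exact auxiliary function only in a wider sense than that of [2]. With two or more equations, no rational change of the coefficients makes the minimizer itself exact.

**Theorem 3.** *Consider quadratic functions on $\mathbb R^n_+$, convex or not, with coefficients rational in $(\theta,\varepsilon)$. One whose only minimizer is $x_*$, for almost every regular $\theta$ and all small $\varepsilon>0$, exists if and only if $m=1$.*

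**Proof.** Let $F$ be such a function. By (I), we have $(Qx^B+q)_j\equiv0$ for every basis $B$ and every $j\in B$.

Suppose that $m\ge2$. Fix $j$, a basis $B\ni j$ and an index $i\in B\setminus\{j\}$. Each basis $B_l=(B\setminus\{i\})\cup\{l\}$, $l\notin B$, contains $j$. Outside $B$, the vector $x^{B_l}-x^B$ has exactly one nonzero component, the $l$th. For generic data, $x^B$ and the $n-m$ points $x^{B_l}$ therefore affinely span $\{x:Ax=b\}$, and $(Qx+q)_j$ vanishes on this set.

This holds for every $j$, so $F$ is constant on $X$. For regular data $X$ contains a segment, and the minimizer is not unique.

For $m=1$ put $y_j=a_jx_j/b$, $\alpha_j=1-\varepsilon c_jb/a_j$ and

$$F(x)=\frac12\Big(\sum_j\alpha_jy_j\Big)^2-\sum_j\alpha_j^2y_j.$$

If $B=\{i\}$ is optimal, then at $x_*$ we have $\partial F/\partial x_j=\varepsilon\alpha_jv^B_j$. For small $\varepsilon$ this is zero when $j=i$ and positive otherwise. The function $F$ is convex, and strictly convex in $x_i$, so $x_*$ is its only minimizer. $\square$

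$\boxed{\mathbf{3.}}$ We return to $H$ and ask for a formula that supplies its penalty coefficient in advance. The multiplier $\tilde u$ may also depend on the data. A pair of rational functions $\varepsilon(\theta)$, $\tilde u(\theta)$ is *admissible* if, for almost every regular $\theta$, we have $\varepsilon(\theta)>0$ and (4) holds at a minimizer of $H$. Let $\Pi$ be the product of the $M=\binom{n+1}m$ maximal minors of $[A\ b]$.

**Theorem 4.** *For all $1\le m<n$:*

1) *if a pair is admissible and a maximal minor $\Delta$ of $[A\ b]$ divides no denominator of $\tilde u$, then $\Delta^2$ divides the numerator of $\varepsilon$;*

2) *every constant $\tilde u$ forms an admissible pair with*

$$\varepsilon(\theta)=\frac{\Pi^2}{2m^2\rho^{mM+1}},\qquad\rho=1+\|\theta\|^2+\|\tilde u\|^2,\tag{9}$$

*where $\|\theta\|^2$ is the sum of the squares of all data.*

*Hence, for a constant $\tilde u$, the least degree of the numerator of $\varepsilon$ is exactly $2m\binom{n+1}m$.*

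**Proof.** If (4) holds at a minimizer $x$, then $\nabla H(x)=c-A^\top u_*$, so $x^\top(c-A^\top u_*)=0$. Consequently $(Ax)^\top(u_*-u)\ge0$ for all $u\in U$. Substituting $Ax=b-\varepsilon(u_*-\tilde u)$, we obtain

$$(u_*-\tilde u)^\top(u_*-u)\le\varepsilon^{-1}b^\top(u_*-u),\qquad u\in U.\tag{10}$$

Suppose that $\Delta$ divides neither the numerator of $\varepsilon$ nor a denominator of $\tilde u$. In each of the two cases below we give a point $\theta_0$ at which the matrix of $\Delta$ has rank $m-1$. By (II), there are zeros $\theta_1$ of $\Delta$ arbitrarily near $\theta_0$ at which $1/\varepsilon$ and $\tilde u$ are continuous. We renumber the columns as needed and write $e_i$ for the unit vectors.

*Case 1:* $\Delta=\det[a_1\ \dots\ a_{m-1}\ b]$. Define $\theta_0$ by $b=e_1+\dots+e_{m-1}$ and

$$a_i=e_i\ \ (i\le m),\quad a_{m+1}=-e_m,\quad a_j=0_m\ \ (j>m+1),\quad c_i=0\ \ (i<m),\quad c_j=1\ \ (j\ge m).$$

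Let $B=\{1,\dots,m\}$ and $B'=\{1,\dots,m-1,m+1\}$. Near $\theta_0$ the vectors $u^B$ and $u^{B'}$ are close to $e_m$ and $-e_m$, and both have positive nonbasic slacks. The first $m-1$ components of $x^B$ and $x^{B'}$ are close to 1. The remaining basic components are $\Delta/\Delta_B$ and $\Delta/\Delta_{B'}$, with $\Delta_B$ close to $1$ and $\Delta_{B'}$ close to $-1$.

Thus the data are regular with optimal basis $B$ when $\Delta>0$, and with optimal basis $B'$ when $\Delta<0$. At $\theta_1$ the vector $b$ lies in the span of $a_1,\dots,a_{m-1}$, so $b^\top(u^B-u^{B'})=0$. Passing to the limit in (10) from the two sides gives

$$(u^B-\tilde u)^\top(u^B-u^{B'})\le0,\qquad(u^{B'}-\tilde u)^\top(u^{B'}-u^B)\le0.$$

Their sum is $\|u^B-u^{B'}\|^2\le0$, a contradiction.

*Case 2:* $\Delta=\Delta_B$ with $B=\{1,\dots,m\}$. Define $\theta_0$ by $b=e_m$, $c=(1,\dots,1)^\top$ and

$$a_i=e_i\ \ (i<m),\qquad a_m=-(e_1+\dots+e_{m-1}),\qquad a_j=-e_m\ \ (j>m).$$

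Here $\operatorname{adj}A_B=(1,\dots,1)^\top e_m^\top$. Hence the polynomials $\Delta x^B_i$ ($i\in B$), $\Delta u^B$ and $\Delta v^B_j$ ($j\notin B$) take the values $1$, $me_m$ and $m$ at $\theta_0$. Nearby data with $\Delta>0$ are therefore regular with optimal basis $B$, and $\|u_*\|\to\infty$ as they approach $\theta_1$. But $0_m\in U$, and (10) with $u=0_m$ gives $\|u_*\|\le\|\tilde u\|+\|b\|/\varepsilon$, which stays bounded. This is again a contradiction.

So $\Delta$ divides the numerator of $\varepsilon$. Almost all data are regular near the point $\theta_0$ of Case 1, and for Case 2 the same is true near the point (7). The function $\varepsilon$ is thus positive almost everywhere on both sides of $\Delta=0$ there. By (II), the multiplicity of $\Delta$ is even. This proves **1)**.

To prove **2)**, let $\theta$ be regular with optimal basis $B$ and $\Pi\ne0$. By Hadamard's inequality, every minor of $[A\ b]$ has absolute value at most $\mu=\rho^{m/2}$. Hence $\|A_B^{-1}\|\le\nu$, where $\nu=m\mu/|\Delta_B|\ge1$, and $\|\eta\|\le2\nu^2\sqrt\rho$. By Cramer's rule, each basic component is $x^B_i=|\Delta'|/|\Delta_B|$ for another maximal minor $\Delta'$. If $\eta_i>0$, then

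$$\frac{x^B_i}{\eta_i}\ge\frac1{2m^2\sqrt\rho}\cdot\frac{|\Delta'|}{\mu}\cdot\frac{|\Delta_B|}{\mu}\ge\frac1{2m^2\rho}\cdot\frac{\Pi^2}{\mu^{2M}}.$$

Thus the value (9) lies in $(0,\varepsilon_*]$, and the result of [1] applies. $\square$

$\boxed{\mathbf{4.}}$ A short computation can reach exponential degree by repeated squaring. We show that, subject to a well-known conjecture, this does not help.

A *program* is a sequence of additions, subtractions, multiplications and divisions of rational functions, starting from the variables and the constant 1. The *$\tau$-conjecture* of Shub and Smale [4] is the fourth problem in [5]. It asserts that there is a constant $\kappa$ such that every nonzero polynomial in one variable, computed by a division-free program of length $\ell$, has at most $(1+\ell)^\kappa$ distinct integer roots.

**Lemma 3.** *Let a division-free program of length $\ell$ compute a nonzero polynomial $P(\theta,\varepsilon)$ that is divisible by $K$ of the minors $\Delta_B$. Then a division-free program of length $O(n^2(\ell+n))$ computes a nonzero polynomial in one variable with at least $K/n$ distinct integer roots.*

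**Proof.** Some column $a$ of $A$ occurs in at least $K/n$ of these minors, and we keep only those. Write them as $\Delta_B(a,y)$, where $y$ collects all the other variables. They are linear in $a$. Let $a'$ be a new vector of variables, and put

$$W=P(a,y),\qquad p(\tau)=P(\tau a-Wa',\,y).$$

If $W\ne0$, the polynomial $p$ has the roots

$$\tau_B=\frac{W}{\Delta_B(a,y)}\,\Delta_B(a',y).$$

By Gauss's lemma, $P/\Delta_B$ has integer coefficients. So these roots are integers whenever $(a,a',y)$ is an integer point.

The polynomial $p$ is nonzero and the roots are distinct if none of the quantities

$$W,\qquad p(0),\qquad\Delta_B(a',y)\Delta_{B'}(a,y)-\Delta_{B'}(a',y)\Delta_B(a,y)\quad(B\ne B')$$

vanishes. Each is a nonzero polynomial in $(a,a',y)$. For $p(0)$, take $a'=-a/W$. For the last quantity, note that the irreducible polynomial $\Delta_B(a,y)$ divides the second product but not the first.

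The product of all these polynomials has degree $2^{O(\ell+n)}$. It is therefore nonzero at an integer point whose coordinates have $O(\ell+n)$ binary digits. There are $O(n^2)$ coordinates, and each is obtained from 1 in $O(\ell+n)$ operations. Two runs of the given program and $O(m)$ further operations compute $p$. $\square$

**Theorem 5.** *Assume the $\tau$-conjecture. There is an absolute constant $\gamma$ such that, for every program with at most $L$ operations and at most $L$ outputs:*

1) *if it computes all coefficients of a convex exact scheme, then $(nL)^\gamma\binom Nr\ge\binom nm$;*

2) *if it computes an admissible pair, then $(nL)^\gamma\ge\binom nm$.*

*In particular, for $n=2m$, both a strictly convex exact scheme and an admissible pair require $L\ge2^{\Omega(n)}$.*

**Proof.** Carry numerators and denominators separately, without cancellation. This takes $O(L)$ division-free operations. Let $\hat D$ be the product of the resulting denominators of the outputs.

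In case **1)**, $\hat D$ is a multiple of $D$. By Lemma 2, some nonzero $P_T$ is divisible by at least $\binom nm/\binom Nr$ minors. So is its multiple $P=\hat D^2\det(\hat DQ_{TT})$. The entries of $\hat DQ$ take $O(L^2)$ operations. A determinant of order at most $N$ takes $O(N^4)$ division-free operations [6], and $N^2\le L$. Thus $P$ has a division-free program of length $O(L^2)$.

In case **2)**, let $P$ be $\hat D$ times the computed numerator of $\varepsilon$. By Theorem 4, it is divisible by all $\binom nm$ minors $\Delta_B$.

In both cases Lemma 3 and the conjecture give the claim. $\square$

**Remark 2.** *The bounds have the following limits.*

- *Theorem 1 concerns answers that, like* (4)*, are polynomial in the minimizer. It does not cover finding the optimal basis from the support and then solving a linear system. Theorem 4 does cover that use of $H$, because* (4) *holds whenever the support of $x(\varepsilon)$ is the optimal basis.*
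- *Comparisons and the use of the bit length of the data are excluded. A superpolynomial bound for programs with comparisons would rule out a polynomial LP algorithm over the reals, whose existence is the ninth problem in* [5]*.*
- *Theorem 4 concerns $H$ only. The squared residual of the primal–dual optimality system needs no penalty coefficient, but it has $2n$ nonnegative variables. We do not know whether a convex exact scheme with $n$ variables and polynomial size can be independent of $\varepsilon$ for general $m$.*

**Remark 3.** *The existence of an exactness threshold for regularized LP problems was established in* [7] *and extended to convex problems in* [8]*. An exact expression for it over a polytope, again in terms of the solution, is given in* [9]*, and probabilistic bounds for random costs in* [10, 11]*. These works estimate the value of the threshold, whereas Theorems 4 and 5 bound the complexity of any rational formula that stays below it.*

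*Strictly convex subproblems on the orthant occur in the proximal method of multipliers* [12] *and in the construction of Gärtner and Schurr* [13]*, which is the closest to Theorem 1. In both, the LP solution is obtained as a limit. The reduction of LP to a minimum-norm problem on a simplex in* [14] *is an algorithm for rational inputs, not a scheme in our sense. The idea of extracting from a computation a nonzero multiple of a product of many factors comes from* [4]*. We know of no earlier lower bound on the size or the nullity of exact quadratic auxiliary functions.*
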